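\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cL}{\mathcal{L}}

\title{A short convergence proof for the $L_1/L_2$ minimization\\ in limited-angle CT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a simpler proof of the theorem of Wang, Tao, Nagy, and Lou on the subsequential convergence of the alternating direction method of multipliers (ADMM) for $L_1/L_2$ on the gradient. Instead of following the augmented Lagrangian through the three updates, we show that the original objective plus a multiple of the squared constraint residual decreases. The argument needs no strong convexity, no descent estimate for the auxiliary variable, and no subgradient bound. It covers the models with and without a box constraint, drops the null space assumption, and extends in a few lines to inexact iterations with square-summable errors.
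\end{abstract}

\section{Introduction}

Computed tomography (CT) recovers an image $u$ from x-ray projections, which are modeled by a linear system $f=Au$. If the scanner covers only part of the angular range, the data do not determine $u$ stably and a regularization is needed. A standard choice is the total variation \cite{ROF}, the $L_1$ norm of the gradient. Rahimi et al.~\cite{RWDL} replaced it by the scale-invariant ratio of the $L_1$ and $L_2$ norms, and applied the alternating direction method of multipliers (ADMM) without a convergence proof. Wang, Tao, Nagy, and Lou \cite{WTNL} then introduced a splitting in which only the denominator receives an auxiliary variable. Their main result \cite[Theorem 4.5]{WTNL} says that, under three assumptions and for a large penalty parameter, a subsequence of the iterates converges to a critical point. Theorems 4.6--4.8 of \cite{WTNL} are variants with a box constraint and with inexact subproblems.

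The proof in \cite{WTNL} follows the usual pattern for nonconvex ADMM \cite{HLR,LP,WYZ} and rests on seven lemmas. It estimates the change of the augmented Lagrangian in each of the three updates, using strong convexity for the image, Lipschitz smoothness for the auxiliary variable, and a bound on successive differences for the multiplier. It then bounds the augmented Lagrangian from below, and constructs and bounds a subgradient at every iterate. The sequel \cite{WTCNL} adapts this proof to an equality-constrained model. Other later works treat different splittings or models \cite{BLT,MKLA,Tao}, and we know of no simpler proof for the iteration of \cite{WTNL}.

We argue with the objective itself. The function minimized in the image update equals the objective plus a proximal term, up to a small quadratic error. Hence it suffices to compare the new image with the old one in this single subproblem. The comparison loses a multiple of the squared constraint residual, but each new residual is small, and the loss is recovered. This has three benefits:
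\begin{enumerate}
\item The proof reduces to one elementary lemma on the ratio and one descent inequality. The decreasing quantity is nonnegative by definition, and the limit is identified by continuity.
\item The null space assumption of \cite{WTNL} is not needed, and the penalty threshold depends only on the image size and the lower bound on the denominator.
\item The same computation proves all four convergence theorems of \cite{WTNL}.
\end{enumerate}

Several ingredients are borrowed. The multiplier formula \eqref{eq:mult} is from \cite{WTNL}, and using such a formula to control dual differences is standard \cite{HLR,LP,WYZ}. The convex approximation of the ratio in Lemma~\ref{lem:ratio} also underlies the semi-implicit scheme of \cite{WAGL}. Analyzing an algorithm through a two-sided quadratic approximation error is the method of Taylor-like models \cite{DIL}. For separable problems with a smooth term, comparisons between the augmented Lagrangian and the objective appear in \cite{TP,MKLA}. Passing to the limit in a minimality inequality is also a common device; see, e.g., \cite{MKLA}. What we add is the combination of these ideas into a direct descent argument for this nonseparable splitting.

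Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:models} recalls the models and the algorithm. The convergence theorems are proved in Section~\ref{sec:conv}, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:proofs} contains the proofs of the two lemmas.

\section{Preliminaries}\label{sec:prelim}

Let $X=\mathbb R^{m\times n}$ be the space of images, let $Y=X\times X$, and let $\nabla:X\to Y$ be the discrete gradient. We only use that $\nabla$ is linear. Elements of $Y$ are written in bold. Both spaces carry the Euclidean inner product and norm $\|\cdot\|_2$, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. With $\nu:=\sqrt{2mn}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:nu}
\big|\|\bz\|_1-\|\bh\|_1\big|\le\|\bz-\bh\|_1\le\nu\|\bz-\bh\|_2,\qquad \bz,\bh\in Y.
\end{equation}
For $\bh\ne\mathbf 0$ we put
\[
R(\bh):=\frac{\|\bh\|_1}{\|\bh\|_2},\qquad
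\bq(\bh):=\frac{\|\bh\|_1}{\|\bh\|_2^3}\,\bh=R(\bh)\frac{\bh}{\|\bh\|_2^2}.
\]
We also set $R(\mathbf 0):=1$, a convention that affects neither the algorithm nor its critical points. Thus $0\le R\le\nu$ on $Y$.

\section{The models}\label{sec:models}

\subsection{Unconstrained formulation}
Given a projection matrix $A$, data $f$, and $\lambda>0$, the model $L_1/L_2$-uncon of \cite{WTNL} is
\begin{equation}\label{eq:model}
\min_{u\in S}\ \Phi(u):=R(\nabla u)+\frac\lambda2\|Au-f\|_2^2
\end{equation}
with $S=X$. It is split as
\begin{equation}\label{eq:split}
\min_{u\in S,\ \bh}\ \frac{\|\nabla u\|_1}{\|\bh\|_2}+\frac\lambda2\|Au-f\|_2^2
\quad\text{s.t.}\quad \bh=\nabla u.
\end{equation}
Writing $\rho$ and $\bb$ for the $\rho_2$ and $\bb_2$ of \cite{WTNL}, the augmented Lagrangian is
\[
\cL(u,\bh;\bb)=\frac{\|\nabla u\|_1}{\|\bh\|_2}+\frac\lambda2\|Au-f\|_2^2
+\langle\rho\bb,\nabla u-\bh\rangle+\frac\rho2\|\nabla u-\bh\|_2^2,
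\]
and ADMM reads
\begin{equation}\label{eq:admm}
\left\{\begin{array}{l}
u^{(k+1)}\in\arg\min_{u\in S}\cL(u,\bh^{(k)};\bb^{(k)}),\\[2pt]
\bh^{(k+1)}\in\arg\min_{\bh}\cL(u^{(k+1)},\bh;\bb^{(k)}),\\[2pt]
\bb^{(k+1)}=\bb^{(k)}+\nabla u^{(k+1)}-\bh^{(k+1)}.
\end{array}\right.
\end{equation}
If a minimizer is not unique, any choice is allowed.

As in \cite{WTNL}, a pair $(u^*,\bh^*)$ with $\bh^*\neq\mathbf 0$ is a \emph{critical point} of \eqref{eq:split} if zero is a subgradient of $\cL$, restricted to $u\in S$, at $(u^*,\bh^*;\bb^*)$ for some $\bb^*$. Since $\cL$ is convex in $u$, and its derivative in $(\bh,\bb)$ is continuous in all variables, this can be checked one variable at a time. It amounts to
\begin{equation}\label{eq:crit}
u^*\in\arg\min_{u\in S}\cL(u,\bh^*;\bb^*),\qquad
\rho\bb^*=-\bq(\bh^*),\qquad \bh^*=\nabla u^*.
\end{equation}

\subsection{Box constraint}
The model $L_1/L_2$-box and its algorithm are \eqref{eq:model}--\eqref{eq:admm} with $S=[c,d]^{m\times n}$. From now on $S$ denotes either of the two sets.

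\section{Convergence analysis}\label{sec:conv}

The assumptions made in \cite{WTNL} are the following.
\begin{enumerate}
\item[A1:] The null spaces of $\nabla$ and $A$ intersect only in $0$.
\item[A2:] The sequence $\{u^{(k)}\}$ is bounded.
\item[A3:] There is $\epsilon>0$ with $\|\bh^{(k)}\|_2\ge\epsilon$ for all $k$.
\end{enumerate}
In addition, $\rho$ is required to be sufficiently large. We show that it is enough to have
\begin{equation}\label{eq:rho}
\rho\ge14\kappa,\qquad\text{where }\kappa:=\nu/\epsilon^2=\sqrt{2mn}/\epsilon^2.
\end{equation}

\begin{remark}
We never use A1. Assumption A2 serves only to extract a convergent subsequence, and it is automatic for the box model. As in \cite{WTNL}, $\epsilon$ refers to the sequence generated with the chosen $\rho$. The threshold there depends also on $\lambda$, on $\sup_k\|\nabla u^{(k)}\|_1$, and on the smallest eigenvalue of $A^TA+\nabla^T\nabla$. The constant $14$ is chosen for easy arithmetic.
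\end{remark}

For $k\ge1$ we define the residual, the step, and the energy by
\[
r_k:=\|\nabla u^{(k)}-\bh^{(k)}\|_2,\qquad
s_k:=\|\nabla u^{(k+1)}-\bh^{(k)}\|_2,\qquad
E_k:=\Phi(u^{(k)})+\rho r_k^2\ \ge0.
\]
The derivative of $\cL(u^{(k)},\cdot\,;\bb^{(k-1)})$ vanishes at $\bh^{(k)}$. In view of the $\bb$-update, this says
\begin{equation}\label{eq:mult}
\rho\bb^{(k)}=-\frac{\|\nabla u^{(k)}\|_1}{\|\bh^{(k)}\|_2^3}\,\bh^{(k)}.
\end{equation}
By \eqref{eq:nu} and A3, it follows that
\begin{equation}\label{eq:close}
\|\rho\bb^{(k)}+\bq(\bh^{(k)})\|_2\le\kappa r_k .
\end{equation}
This is all we need from the $\bh$-update. The next two lemmas are proved in Appendix~\ref{sec:proofs}.

\begin{lemma}[approximation of the ratio]\label{lem:ratio}
For $\bz,\bh\in Y$ with $\bh\ne\mathbf 0$, we have
\begin{align}
\left|\frac{\|\bz\|_1}{\|\bh\|_2}-\langle\bq(\bh),\bz-\bh\rangle-R(\bz)\right|
&\le 2\nu\,\frac{\|\bz-\bh\|_2^2}{\|\bh\|_2^2},\label{eq:approx}\\
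\|\bq(\bz)-\bq(\bh)\|_2&\le3\nu\,\frac{\|\bz-\bh\|_2}{\|\bz\|_2\|\bh\|_2}
\qquad(\bz\ne\mathbf 0).\label{eq:lip}
\end{align}
\end{lemma}

\begin{lemma}[descent of the energy]\label{lem:descent}
If A3 and \eqref{eq:rho} hold, then
\[
E_{k+1}\le E_k-\frac{3\rho}{20}\,(r_k^2+s_k^2)\qquad\text{for all }k\ge1.
\]
\end{lemma}

The following result contains \cite[Theorems 4.5 and 4.6]{WTNL}.

\begin{theorem}[convergence of $L_1/L_2$-uncon and $L_1/L_2$-box]\label{thm:main}
Assume A3 and \eqref{eq:rho}, and assume A2 if $S=X$. Then the sequence $\{u^{(k)},\bh^{(k)}\}$ generated by \eqref{eq:admm} has a convergent subsequence. The limit $(u^*,\bh^*)$ of any such subsequence is a critical point of \eqref{eq:split}, and
\begin{equation}\label{eq:prox}
\Phi(u^*)\le\Phi(u)+\rho\|\nabla u-\nabla u^*\|_2^2\qquad\text{for all }u\in S.
\end{equation}
In particular, zero is a Fr\'echet subgradient at $u^*$ of $\Phi$ restricted to $S$, so $u^*$ is a critical point of \eqref{eq:model}.
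\end{theorem}

\begin{proof}
Since $E_k\ge0$, summing Lemma~\ref{lem:descent} gives $\sum_k(r_k^2+s_k^2)<\infty$. Hence $r_k,s_k\to0$.

The bounded sequence $\{u^{(k)}\}$ has a convergent subsequence. Take any such subsequence, say $u^{(k_j+1)}\to u^*\in S$, and put $\bh^*:=\nabla u^*$. As $r_k,s_k\to0$, both $\bh^{(k_j+1)}$ and $\bh^{(k_j)}$ tend to $\bh^*$, so $\|\bh^*\|_2\ge\epsilon$. By \eqref{eq:close}, $\bb^{(k_j)}\to\bb^*:=-\bq(\bh^*)/\rho$. For every $u\in S$, the $u$-update gives
\[
\cL(u^{(k_j+1)},\bh^{(k_j)};\bb^{(k_j)})\le\cL(u,\bh^{(k_j)};\bb^{(k_j)}).
\]
By continuity, $\cL(u^*,\bh^*;\bb^*)\le\cL(u,\bh^*;\bb^*)$. This proves \eqref{eq:crit}. The left side of the last inequality is $\Phi(u^*)$. By \eqref{eq:approx}, the right side is at most $\Phi(u)+(\frac\rho2+2\kappa)\|\nabla u-\bh^*\|_2^2$, which gives \eqref{eq:prox}.
\end{proof}

We turn to the inexact scheme of \cite[Theorems 4.7 and 4.8]{WTNL}. Here $u^{(k+1)}$ still denotes an exact minimizer of $\cL(\cdot,\bh^{(k)};\bb^{(k)})$ over $S$, but the updates of $\bh$ and $\bb$ in \eqref{eq:admm} use an approximation $\tilde u^{(k+1)}$ in its place. We omit the tildes on $\bh$ and $\bb$.

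\begin{theorem}[convergence of the inexact scheme]\label{thm:inexact}
Suppose that $\|\tilde u^{(k)}-u^{(k)}\|_2^2\le\varepsilon_k$ with $\sum_k\varepsilon_k<\infty$. Assume A3 and \eqref{eq:rho}, and assume that $\{\tilde u^{(k)}\}$ is bounded if $S=X$. Then the conclusions of Theorem~\ref{thm:main} hold for $\{\tilde u^{(k)},\bh^{(k)}\}$.
\end{theorem}

\begin{proof}
Let $\eta_k:=\|\nabla\tilde u^{(k)}-\nabla u^{(k)}\|_2$, so that $\sum_k\eta_k^2<\infty$. Redefine
\[
r_k:=\|\nabla\tilde u^{(k)}-\bh^{(k)}\|_2+\eta_k\ \ge\ \|\nabla u^{(k)}-\bh^{(k)}\|_2,
\]
and keep the formulas for $s_k$ and $E_k$, which involve the exact minimizers. Now \eqref{eq:mult} holds with $\tilde u^{(k)}$ in place of $u^{(k)}$, so \eqref{eq:close} remains true. So do \eqref{eq:one} and \eqref{eq:two} in the appendix, because their derivations use $r_k$ only through \eqref{eq:close} and as an upper bound for $\|\nabla u^{(k)}-\bh^{(k)}\|_2$.

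The one change is that $\|\bb^{(k+1)}-\bb^{(k)}\|_2=r_{k+1}-\eta_{k+1}$. Thus \eqref{eq:two} gives $10r_{k+1}\le r_k+3s_k+14\eta_{k+1}$, and hence $r_{k+1}^2\le\frac15(r_k^2+s_k^2)+4\eta_{k+1}^2$. Together with \eqref{eq:one}, this yields
\[
E_{k+1}\le E_k-\frac\rho{20}(r_k^2+s_k^2)+4\rho\,\eta_{k+1}^2 .
\]
Summing gives $r_k,s_k\to0$. Since $\tilde u^{(k)}-u^{(k)}\to0$, the two image sequences are bounded and have the same subsequential limits. The second paragraph of the proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\begin{remark}
The energy is evaluated at the exact minimizers, which is why the errors enter only through their squares and $\tilde u^{(k)}$ need not lie in the box. Also, both proofs apply as written to any nonempty compact convex set $S$. The choice $S=\{u\in[c,d]^{m\times n}:Au=f\}$ gives the subsequential convergence for the constrained model in \cite[Theorem 2]{WTCNL}.
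\end{remark}

\section{Conclusions and future works}\label{sec:concl}

We proved the four convergence theorems of \cite{WTNL}, without Assumption A1, from the descent of the objective plus a multiple of the squared residual. Like the original results, ours assume the lower bound A3 and concern subsequences. It would be interesting to see whether the same energy can handle a fixed number of inner iterations for the $u$-subproblem, which is what is used in practice.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:ratio}}
\begin{proof}
Both inequalities are invariant under a common positive scaling of $\bz$ and $\bh$. We may therefore assume $\|\bh\|_2=1$, so that $R(\bh)=\|\bh\|_1$ and $\bq(\bh)=R(\bh)\bh$. Put $\delta:=\|\bz-\bh\|_2$ and $\tau:=\|\bz\|_2-1$. Then $|\tau|\le\delta$ and $\|\bz\|_1-R(\bz)=\tau R(\bz)$, so \eqref{eq:nu} gives
\[
|R(\bz)-R(\bh)|=\big|\|\bz\|_1-\|\bh\|_1-\tau R(\bz)\big|\le\nu(\delta+|\tau|).
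\]
Expanding $(1+\tau)^2=\|\bh+(\bz-\bh)\|_2^2$ gives $\langle\bh,\bz-\bh\rangle=\tau-\frac12(\delta^2-\tau^2)$. The left side of \eqref{eq:approx} is therefore
\[
\Big|\tau\big(R(\bz)-R(\bh)\big)+\tfrac12R(\bh)(\delta^2-\tau^2)\Big|
\le\tfrac\nu2(\delta+|\tau|)^2\le2\nu\delta^2 .
\]
For \eqref{eq:lip}, write
\[
\bq(\bz)-\bq(\bh)=\big(R(\bz)-R(\bh)\big)\frac{\bz}{\|\bz\|_2^2}
+R(\bh)\Big(\frac{\bz}{\|\bz\|_2^2}-\bh\Big).
\]
The vector in the last parentheses has squared norm $(1-2\langle\bz,\bh\rangle+\|\bz\|_2^2)/\|\bz\|_2^2=\delta^2/\|\bz\|_2^2$. So the two terms have norms at most $2\nu\delta/\|\bz\|_2$ and $\nu\delta/\|\bz\|_2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}
\begin{proof}
Let $u\in S$ and $t:=\|\nabla u-\bh^{(k)}\|_2$. By \eqref{eq:close}, replacing $\rho\bb^{(k)}$ with $-\bq(\bh^{(k)})$ changes $\cL(u,\bh^{(k)};\bb^{(k)})$ by at most $\kappa r_kt$. Hence \eqref{eq:approx} and A3 give
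\[
\Big|\cL(u,\bh^{(k)};\bb^{(k)})-\Phi(u)-\frac\rho2t^2\Big|\le2\kappa t^2+\kappa r_kt .
\]
Applying this to both sides of $\cL(u^{(k+1)},\bh^{(k)};\bb^{(k)})\le\cL(u^{(k)},\bh^{(k)};\bb^{(k)})$, we get
\[
\Phi(u^{(k+1)})+\frac\rho2s_k^2\le\Phi(u^{(k)})+\frac\rho2r_k^2+\kappa\big(2s_k^2+r_ks_k+3r_k^2\big).
\]
The last term is at most $\frac72\kappa(r_k^2+s_k^2)\le\frac\rho4(r_k^2+s_k^2)$. Thus
\begin{equation}\label{eq:one}
\Phi(u^{(k+1)})\le E_k-\frac\rho4(r_k^2+s_k^2).
\end{equation}

It remains to bound the new residual. Since $\|\bh^{(k+1)}-\bh^{(k)}\|_2\le r_{k+1}+s_k$, the estimates \eqref{eq:close} and \eqref{eq:lip} give
\begin{equation}\label{eq:two}
\|\bb^{(k+1)}-\bb^{(k)}\|_2\le\frac\kappa\rho\big(r_{k+1}+r_k+3(r_{k+1}+s_k)\big)
\le\frac{4r_{k+1}+r_k+3s_k}{14}.
\end{equation}
By the $\bb$-update, the left side equals $r_{k+1}$. So $10r_{k+1}\le r_k+3s_k$, and the Cauchy--Schwarz inequality gives $\rho r_{k+1}^2\le\frac\rho{10}(r_k^2+s_k^2)$. Adding this to \eqref{eq:one} proves the lemma.
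\end{proof}

\end{document}
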